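# The Dimension of a GIRG is Hard to Hide: A Sharp Threshold and Robust Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension of a sparse network is commonly inferred from its short cycles. In a geometric inhomogeneous random graph (GIRG) of growing dimension $d$, deleting a vanishing fraction of the edges destroys all of them. We determine how much of the graph must be changed to hide the dimension itself.

For constant average degree, any $L_p$-norm and $1\ll d\ll\log n$, the threshold is the cycle rank $\nu(G)$, the number of deletions needed to turn $G$ into a forest. After any $\nu(G)-\delta n$ adversarial edge insertions and deletions, $d$ can be estimated within a factor $1+o(1)$, without knowing the weights, the norm or the temperature. With $\nu(G)+\delta n$ deletions, any two dimensions in this range can be made indistinguishable. The cause is a structural transition. For $d\le\log n/\log\log n$, subgraphs whose components are smaller than $(cd)^{d/2}$ are almost forests, while pieces of size $(Cd)^{d/2}$ can retain almost all edges.

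The estimator attaining the threshold uses exhaustive search. For average degree $D$ and $1\ll d\ll\log n/\log\log\log n$, a semidefinite program also achieves the factor $1+o(1)$, and it tolerates a number of edits equal to a $1-O(\log D/\sqrt D)$ fraction of the edges. In the threshold model with constant $d\le d_{\max}$ and $D$ at least polynomial in $d_{\max}$, a second program finds $d$ exactly under a $c/d_{\max}^2$ fraction of edits.

## 1. Introduction

Embedding a network into a geometric space requires choosing the dimension of that space, preferably from the network alone. Almagro, Boguñá and Serrano (2022) do this by counting cycles of length three to five, and they find that real networks have very small dimension. Friedrich, Göbel, Katzmann and Schiller (2023) made this approach rigorous for GIRGs with $d=o(\log n)$. They proved that the clustering coefficient decays exponentially in $d$. They also recovered $d$ exactly from the clustering among vertices of similar weight, for the $L_\infty$-norm and known weights. For graphs without weights, the dimension has been estimated by Bubeck, Ding, Eldan and Rácz (2016), by Bangachev and Bresler (2023), and by Atamanchuk, Devroye and Lugosi (2023).

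These guarantees assume that the input is an exact sample from the model. A real network is at best close to one, and the exponential decay of clustering makes the difference serious. Exponentially few edges carry all the triangles among low-weight vertices, so equally few edits can remove them or forge new ones. Does the dimension leave any trace that survives a constant fraction of errors?

The closest work on this question that we know of is by Bangachev and Bresler (2024). They distinguish spherical random geometric graphs from Erdős–Rényi graphs under a small constant fraction of edge corruptions, when the dimension is roughly below the average degree. We estimate the dimension, allow it to exceed the degree by far, and locate the exact breakdown point.

**Geometric inhomogeneous random graphs.** We use the model of Bringmann, Keusch and Lengler (2019), parametrised as by Friedrich et al. We rescale it so that the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$ has side $L=n^{1/d}$ and volume $n$. Let $B(\kappa)\subseteq\mathbb T$ be the $L_p$-ball of volume $\kappa$ around the origin, where $1\le p\le\infty$.

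Each of $n$ vertices receives a uniform position $x_v\in\mathbb T$ and a weight $w_v\ge w_0$ with $\Pr[w_v>x]=(x/w_0)^{1-\beta}$, where $\beta>2$. Each pair receives a variable $\zeta_{uv}\ge1$ with $\Pr[\zeta_{uv}>x]=x^{-\alpha}$, where $\alpha\in(1,\infty]$ is the inverse temperature. All these variables are independent. The graph $G$ contains the edge $uv$ if and only if
$$x_u-x_v\in B(\kappa_{uv}),\qquad \kappa_{uv}=\min\{n,\lambda w_uw_v\zeta_{uv}\}.$$
The case $\alpha=\infty$, where $\zeta_{uv}=1$, is the *threshold model*. The parameters $\lambda,w_0,\beta,\alpha$ are fixed, while $d$ and $p$ may depend on $n$. Asymptotically almost surely (a.a.s.), $G$ has $m=(D/2+o(1))n$ edges, where $D=\lambda\,\mathbb E[w]^2\,\mathbb E[\zeta]$.

**Edits and cycle rank.** We observe a graph $\tilde G$ on the same vertices, chosen by an adversary who sees $G$ and all hidden variables. We write $\operatorname{dist}(G,\tilde G)=|E(G)\triangle E(\tilde G)|$.

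The *cycle rank* $\nu(H)$ of a graph $H$ is its number of edges, minus its number of vertices, plus its number of components. It is the dimension of the cycle space of $H$ over $\mathbb F_2$. Let $\nu_s(H)$ be the largest cycle rank of a subgraph of $H$ whose components have at most $s$ vertices, with $\nu_s=0$ for $s<1$.

### 1.1 The scale of cycles in GIRGs

Our first result locates the component size at which $\nu_s(G)$ rises from almost zero to almost $\nu(G)$. For $r>0$ let
$$S_d(r)=\max_{1\le V\le n}V\exp\left(-V^{2/d}/r\right).$$
If $2\le rd\le2n^{2/d}$, then $S_d(r)=(rd/2e)^{d/2}$. The general formula accounts for the finite size of the torus.

**Theorem 1.** *Let $1\le d=o(\log n)$. For every $\delta>0$ there is a constant $C$, independent of $d$ and $p$, such that a.a.s.*

1. *$\nu_s(G)\le\delta n$ for all $s\le S_d(1/C)$;*
2. *one can delete at most $\delta n$ edges of $G$ so that every component has at most $S_d(C)$ vertices.*

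This gives a reason for low dimensionality that needs no triangles and tolerates model error. Real networks tend to have well-separated small communities (Leskovec, Lang, Dasgupta and Mahoney, 2009). Suppose that $\nu_s(\tilde G)>\operatorname{dist}(G,\tilde G)+\delta n$ for some $s=n^{o(1)}$. Then part 1 forces $d\le(2+o_s(1))\log s/\log\log s$.

Part 2 adapts the spherical cubes of Kindler, O'Donnell, Rao and Wigderson (2008) and of Alon and Klartag (2009). Part 1 is the main work. We show that a connected subgraph can close many cycles only by crowding into a region whose volume is proportional to its size. Such a region is described by a tiny sample of the vertices, much like a fingerprint in the method of Kleitman and Winston (1982), so there are few candidates. By hypercontractivity, almost all short paths starting in a candidate end outside it. Together these facts exclude the subgraph.

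### 1.2 Estimating the dimensionality after corruption

Let $\dim(s)$ be the least integer $k\ge1$ with $S_k(1)\ge s$, capped at $n$. Our estimator is the scale at which half of the cycles appear:
$$\hat s=\min\{s\in\mathbb N:\nu_s(\tilde G)\ge\nu(\tilde G)/2\},\qquad\hat d=\dim(\hat s).$$
It uses no model parameter and no bound on the number of edits.

**Theorem 2.** *Fix $\delta>0$.*

1. *There is a constant $C$ such that, for $1\le d=o(\log n)$, a.a.s. every $\tilde G$ with $\operatorname{dist}(G,\tilde G)\le\nu(G)-\delta n$ satisfies*
$$\left|\frac{\hat d}{d}-1\right|\le C\left(\frac1{\log(2d)}+\frac d{\log n}\right).$$
2. *There are forests $F_n$, independent of $d$ and $p$, with the following property. If $d\to\infty$ and $d=o(\log n)$, then a.a.s. $G$ can be turned into a copy of $F_n$ by deleting at most $\nu(G)+\delta n$ edges. With this budget, an adversary can make the laws of $\tilde G$ for any two such dimensions agree up to $o(1)$ in total variation.*

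Thus, to hide a growing dimension, an adversary must spend as many edits as it takes to destroy every cycle. Note that $\nu(G)\ge m-n=(1-2/D-o(1))m$.

### 1.3 Efficient algorithms

For a graph $H$ with edge weights $A_{uv}$, equal to $1$ by default, and for $s\ge1$, define
$$\Psi_s(H)=\max\Big\{\sum_{uv\in E(H)}A_{uv}X_{uv}\ :\ X\succeq0,\ X_{vv}=1,\ \sum_{u,v}X_{uv}^2\le sn\Big\}.$$
Let $\Psi_s^+$ be the same program with the additional constraints $X_{uv}\ge0$. Both are semidefinite relaxations of partitioning $H$ into pieces of size at most $s$. Let $\hat s^+$ be the least integer $s$ with $\Psi_s^+(\tilde G)\ge|E(\tilde G)|/2$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $D\ge2$, $d\to\infty$ and $d=o(\log n/\log\log\log n)$. Then a.a.s. every $\tilde G$ with*
$$\operatorname{dist}(G,\tilde G)\le\left(1-C_0\log D/\sqrt D\right)m$$
*satisfies $\dim(\hat s^+)=(1+o(1))d$.*

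No estimator tolerates $m$ edits, so this budget is asymptotically optimal for large $D$. In bounded dimension, comparing two scales gives the exact answer.

**Theorem 4.** *For every $\beta_0>2$ there are $c>0$ and a polynomial-time algorithm with the following property. Consider the threshold model with $\beta\ge\beta_0$, $D\ge2$ and $d\le d_{\max}$, where $d_{\max}$ is a constant, and suppose that*
$$\varepsilon+\log D/\sqrt D\le c/d_{\max}^2.$$
*Then a.a.s., given $d_{\max}$ and any $\tilde G$ with $\operatorname{dist}(G,\tilde G)\le\varepsilon m$, the algorithm outputs $d$.*

The algorithm needs neither the weights nor the norm. It is a robust form of the classical idea of reading the dimension from Weyl's law. For degrees polynomial in $d$, it tolerates a polynomially small fraction of edits, whereas an exponentially small fraction removes all triangles among low-weight vertices.

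### 1.4 Future work

We do not know whether the error rate in Theorem 2 is optimal, or whether a polynomial-time algorithm attains the threshold $\nu(G)$ at every constant degree. It would also be useful to remove the degree condition from Theorem 4. Our results are asymptotic, and we have not evaluated the estimators on real networks.

## 2. Preliminaries

Integrals, norms and convolutions on $\mathbb T$ use Lebesgue measure. Frequencies $\xi$ range over $(2\pi/L)\mathbb Z^d$, and $|\cdot|$ denotes the Euclidean norm. We write $\kappa_0=\lambda w_0^2$. For a matrix $M$, let $\|M\|_{\infty\to1}=\max f^\top Mf'$ over $f,f'\in[-1,1]^n$. We always assume $d=o(\log n)$, so $L\to\infty$.

### 2.1 Probabilistic tools

Besides the inequalities of Bernstein and Efron–Stein, we use the following results.

**(T1) Log-concavity** (Karlin, Proschan and Barlow, 1961; Lovász and Vempala, 2007). A linear functional of a uniform point in a convex body is log-concave. A symmetric log-concave $Y$ of variance $v$ has density at most $v^{-1/2}$, and it satisfies $v\le2(\mathbb E|Y|)^2$ and $\mathbb EY^4\le6v^2$.

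**(T2) Sharp Young inequality** (Beckner, 1975). On $\mathbb R^d$, $\|f*g\|_3\le(\sqrt3/2)^d\|f\|_{3/2}\|g\|_{3/2}$.

**(T3) Hypercontractivity** (Weissler, 1980, and tensorisation). On $(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure, the Fourier multiplier $e^{-t|j|^2}$ is a contraction from $L^\varrho$ to $L^2$, where $\varrho=1+e^{-2t}$.

**(T4) Symmetrisation and contraction** (Ledoux and Talagrand, 1991). Let the $y_v$ be independent, let each $h_y$ be a $1$-Lipschitz function, and let the $\epsilon_v$ be independent uniform signs. For a bounded class of functions $F$,
$$\mathbb E\sup_F\sum_v\big(h_{y_v}(F(y_v))-\mathbb Eh_{y_v}(F(y_v))\big)\le2\,\mathbb E\sup_F\sum_v\epsilon_vF(y_v).$$

**(T5) Grothendieck's inequality.** For vectors $a_u,b_v$ in the unit ball of a Hilbert space, $|\sum M_{uv}\langle a_u,b_v\rangle|\le2\|M\|_{\infty\to1}$.

### 2.2 Basic properties of the GIRG model

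For a constant $K\ge1$, let $G_K$ consist of the edges of $G$ with $\kappa_{uv}\le K$. Let $\Gamma_K$ be the graph joining $u$ and $v$ whenever $x_u-x_v\in B(K)$. Then $G_K\subseteq\Gamma_K$. A *weighted truncation* $A$ is the graph $G_K$ with edge weights $a(w_u,w_v)\in[0,1]$, for a symmetric function $a$.

**Lemma 5.** *We have $\mathbb E\operatorname{dist}(G,G_K)\le\varepsilon_Kn$, where $\varepsilon_K\to0$ as $K\to\infty$, uniformly in $n,d,p$. If $f$ is $O(1)$-Lipschitz in the $\ell_1$-distance between edge weights, then a.a.s. $f(G)=\mathbb Ef(G)+o(n)$. The same holds for $f(A)$.*

*Proof.* Given $\kappa_{uv}$, the edge $uv$ is present with probability $\kappa_{uv}/n$. The first claim follows because $w_uw_v\zeta_{uv}$ is integrable.

Resampling a vertex changes only its old and new edges in $\Gamma_K$, whose number has second moment $O(K^2)$. Resampling $\zeta_{uv}$ changes at most one edge, and does so with probability at most $K/n$. By Efron–Stein, $f(A)$ and $f(G_K)$ have variance $O(K^2n)$. Letting $K\to\infty$ slowly gives $\mathbb E|f(G)-\mathbb Ef(G)|=o(n)$. ∎

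We identify $B(\kappa)$ with a subset of $[-L/2,L/2]^d$. This set is convex and invariant under permutations and sign changes of the coordinates. A uniform point $Z_\kappa$ in it therefore has covariance $\sigma_\kappa^2I$ for some $\sigma_\kappa$. Put $\phi_\kappa(\xi)=\mathbb E\cos\langle\xi,Z_\kappa\rangle$.

**Lemma 6.** *The following hold.*

1. *$\kappa^{1/d}/5\le\sigma_\kappa\le\kappa^{1/d}$.*
2. *With $v=\sigma_\kappa^2|\xi|^2$, we have $|\phi_\kappa(\xi)|\le2/\sqrt v$ and $1-v/2\le\phi_\kappa(\xi)\le1-v/2+v^2/4$. If $v\ge1$, then $|\phi_\kappa(\xi)|\le0.995$.*
3. *For $b=\mathbf 1_{B(K)}$ and large $n$, we have $\|b*b\|_3^3\le K^4\,0.7^d$.*

*Proof.* (1) Let $x\in B(\kappa)$. By convexity and symmetry, $B(\kappa)$ contains the cube of half-side $\|x\|_1/d$. Hence
$$\|x\|_1\le d\kappa^{1/d}/2.\tag{1}$$
With (T1), this gives the upper bound. Gaussians maximise entropy for a given covariance, so $\log\kappa\le\frac d2\log(2\pi e\sigma_\kappa^2)$. This gives the lower bound.

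(2) The density of $Y=\langle\xi,Z_\kappa\rangle$ is unimodal, so its total variation is at most $2/\sqrt v$. Integration by parts gives the first bound. Taylor's formula and (T1) give the next two.

Being symmetric and unimodal, $Y$ is uniform on $[-Y',Y']$ for a random $Y'\ge|Y|$. Thus $\phi_\kappa(\xi)=\mathbb E[\sin(Y')/Y']$. If $v\ge1$, then $Y'\ge1/4$ with probability at least $1/2$, which gives the last bound.

(3) By (1), a point of $\mathbb T$ has at most as many lifts in $2B(K)\subset\mathbb R^d$ as there are $j\in\mathbb Z^d$ with $\|j\|_1\le2dK^{1/d}/L$. Since $L\to\infty$, this number is eventually at most $1.01^d$. By Hölder's inequality and (T2), $\|b*b\|_3^3\le1.01^{2d}(\sqrt3/2)^{3d}K^4$. ∎

In particular, the expected number of $j$-cycles in $\Gamma_K$ is at most
$$n\,b^{*j}(0)\le nK^{j-3}\|b*b\|_3\|b\|_{3/2}\le K^{j-1}0.9^d\,n.$$
This justifies the remarks on short cycles in the introduction.

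We also fix the notation
$$\tau=d^{-4},\qquad B'=\{x:(b*b)(x)>\tau\}.$$
Two translates of $B(K)$ overlap in volume at most $\tau$ unless their centres differ by an element of $B'$. By Lemma 6(3), $\operatorname{vol}(B')\le\tau$ once $d$ is large.

## 3. The scale of cycles in GIRGs

We record three properties of $S_d(r)$. It is nondecreasing in both $d$ and $r$. If $rd\ge2$, the maximiser satisfies $V^{2/d}=\min\{rd/2,L^2\}$. Finally,
$$S_d(r)\le(rd/2e)^{d/2},\qquad S_d(r/2)\le e^{-1/r}S_d(r).\tag{2}$$

### 3.1 Small regions expand

Let $Pf=K^{-1}b*f$ be the operator that averages over $B(K)$.

**Lemma 7.** *For every $\theta>0$ there is $r>0$ such that every measurable $U\subseteq\mathbb T$ with $\operatorname{vol}(U)\le S_d(r)$ satisfies $\|P\mathbf 1_U\|_2\le\theta\|\mathbf 1_U\|_2$.*

*Proof.* Write $S_d(r)=\sigma^de^{-\sigma^2/r}$ with $1\le\sigma\le L$. Put $\ell=L/\lfloor L/\sigma\rfloor\in[\sigma,2\sigma]$, so that $\mathbb T$ covers the torus $\mathbb T'$ of side $\ell$. Let $\mathsf H$ be the Gaussian convolution with multiplier $e^{-|\xi|^2}$, on either torus.

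Set $t=4\pi^2/\ell^2$ and $\varrho=1+e^{-2t}$. Then $1/\varrho-1/2=\frac12\tanh t\ge1/(4\sigma^2)$.

For $x\in\mathbb T'$, let $g(x)$ be the $\ell^\varrho$-norm of $\mathbf 1_U$ over the lifts of $x$. By Minkowski's inequality, the $\ell^\varrho$-norm of $\mathsf H\mathbf 1_U$ over these lifts is at most $\mathsf Hg(x)$. The same then holds for its $\ell^2$-norm. Now (T3) on $\mathbb T'$ gives
$$\|\mathsf H\mathbf 1_U\|_2\le\|\mathsf Hg\|_2\le\ell^{d(1/2-1/\varrho)}\operatorname{vol}(U)^{1/\varrho}\le e^{-1/(4r)}\|\mathbf 1_U\|_2.$$
By Lemma 6, the multiplier of $P$ is at most $\min\{1,10/|\xi|\}$ in absolute value. Splitting the frequencies at $|\xi|=\rho$ yields
$$\|P\mathbf 1_U\|_2\le\left(10/\rho+e^{\rho^2-1/(4r)}\right)\|\mathbf 1_U\|_2.$$
Choose $\rho$ large and then $r$ small. ∎

### 3.2 Small subgraphs are almost forests

Fix $K,\Delta\ge1$ and $\delta\in(0,1)$. Call a connected subgraph of $\Gamma_K$ on $N$ vertices *dense* if it has maximum degree at most $\Delta$ and cycle rank at least $\delta N$.

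**Lemma 8.** *There is $r>0$ such that the probability that vertex $1$ lies in a dense subgraph with at most $S_d(r/2)$ vertices tends to $0$ as $d\to\infty$, uniformly over $p$ and over sufficiently large $L$.*

*Proof.* Define the even function
$$h=(b*b)\mathbf 1_{\mathbb T\setminus B'}+b*\mathbf 1_{B'}.$$
For large $d$ we have $0\le h\le2\tau$ and $\int h\le2K^2$.

*Step 1: cycles produce hits.* Consider a plane tree on $N$ vertices, embedded in $\Gamma_K$ with its root at vertex $1$. Order its vertices breadth first. Call a vertex $v$ with parent $u$ a *hit* if some earlier vertex $z$ satisfies one of the following:

- $x_v-x_z\in B'$;
- $x_v-x_z\in B(K)$ and $x_u-x_z\notin B'$.

Suppose that the tree spans a dense subgraph $H$. Let $vz$ be a non-tree edge of $H$ with $z$ earlier than $v$, and let $u\ne z$ be the parent of $v$. If $x_u-x_z\notin B'$, then $v$ is a hit. Otherwise the later of $u$ and $z$ is a hit. In both cases, $v$ or one of its neighbours in $H$ is a hit. So there are at least $2\gamma N$ hits, where $\gamma=\delta/(2\Delta(\Delta+1))$.

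*Step 2: many hits require crowding.* There are at most $4^N$ plane trees on $N$ vertices, and each has at most $K^{N-1}$ embeddings in expectation. Conditioned on a given embedding being present, the increments $x_v-x_u$ along the tree are independent and uniform in $B(K)$. Given the earlier positions, $v$ is therefore a hit with probability at most
$$\psi_v=\sum_{z\text{ earlier than }v}h(x_u-x_z)\le2\tau N.$$

Choose $\eta>0$ with $8K\eta^\gamma\le1/2$, and call a hit *lucky* if $\psi_v\le\eta$. Taking a union bound over the set of lucky hits, the expected number of embedded trees with at least $\gamma N$ of them is at most
$$\sum_{N\ge1}\left(8K\min\{\eta,2\tau N\}^\gamma\right)^N.$$
This tends to $0$ by dominated convergence, so we may assume that no such tree exists.

Now let $H$ be dense and contain vertex $1$, and fix a spanning tree. At least $\gamma N$ of its hits are not lucky. Hence $N>\eta d^4/2$. Moreover, their parents give at least $\gamma N/\Delta$ vertices $u$ that are *crowded*, meaning that
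$$\sum_{z\in V(H)}h(x_u-x_z)>\eta.$$

*Step 3: a small sample describes the crowded region.* Let $q=d^{-3}$. For a vertex set $R$ define
$$U_R=\Big\{x\in\mathbb T:\sum_{z\in R}h(x-x_z)\ge q\eta/2\Big\}.$$
If $|R|\le2qN$, Markov's inequality gives
$$\operatorname{vol}(U_R)\le8K^2N/\eta.\tag{3}$$

Put each vertex of $H$ into $R$ independently with probability $q$. Since $h\le2\tau$, Chebyshev's inequality shows that a given crowded vertex lies outside $U_R$ with probability at most $8\tau/(q\eta)=8/(\eta d)$. Hence some $R\subseteq V(H)$ has $|R|\le2qN$ while $U_R$ contains at least $\gamma N/(2\Delta)$ vertices of $H$. Mark these vertices.

In the spanning tree, take a deepest vertex whose subtree contains at least two marks. That subtree has at most $\Delta+1$ marks. Extract a path between two of them, delete the subtree, and repeat. For large $d$ this yields at least $4\gamma'N$ disjoint paths, where $\gamma'=\gamma/(16\Delta(\Delta+1))$. At most $\gamma'N$ of them have more than $j_0=\lceil1/\gamma'\rceil$ edges, and at most $2qN+1\le\gamma'N$ meet $R\cup\{1\}$. We conclude:

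$(\ast)$ The graph $\Gamma_K$ contains at least $\gamma'N$ vertex-disjoint paths of lengths between $1$ and $j_0$ that avoid $R\cup\{1\}$ and have both ends in $U_R$.

*Step 4: no sample has this property.* Fix $N\le S_d(r/2)$ and a set $R$ of at most $2qN$ vertices, and condition on the positions of $R\cup\{1\}$. Given $\theta>0$, choose $r\le1$ small enough for Lemma 7 and for $e^{1/r}\ge8K^2/\eta$. By (2) and (3), Lemma 7 applies to $U_R$. The expected number of individual paths as in $(\ast)$ is thus
$$\mu\le\sum_{j=1}^{j_0}K^j\langle\mathbf 1_{U_R},P^j\mathbf 1_{U_R}\rangle\le8j_0K^{j_0+2}\theta N/\eta.$$
Disjoint paths depend on independent positions. With $J=\lceil\gamma'N\rceil$, the event $(\ast)$ therefore has probability at most $\mu^J/J!\le(e\mu/J)^J$. This is at most $e^{-N}$ if $\theta$ is small in terms of $K,\Delta,\delta$.

The set $R$ found in Step 3 lies in $x_1+N\cdot B(K)$, a region of volume at most $N^dK$. The expected number of sets of at most $2qN$ vertices in this region is at most
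$$2(2qN+1)(N^dK)^{2qN}.$$
By (2), $\log N\le d\log d$. Since $q=d^{-3}$, the last expression is at most $e^{N/2}$ for large $d$ and $N>\eta d^4/2$. Summing $e^{-N/2}$ over these $N$ completes the proof. ∎

*Proof of Theorem 1(1).* Choose $K$ with $\varepsilon_K\le\delta$. Choose $\Delta$ so that, in expectation, at most $\delta n$ edges of $\Gamma_K$ meet a vertex of degree above $\Delta$. Let $s=S_d(r/2)$ with $r$ from Lemma 8.

Take any subgraph of $G$ with components of size at most $s$. Remove the edges outside $\Gamma_K$ and those just described. The remaining components that are not dense have total cycle rank at most $\delta n$. The dense ones have cycle rank at most $\Delta$ per vertex. By Lemma 8, $\mathbb E\nu_s(G)\le4\delta n$ for all $d$ above a constant $d_0$.

Lemma 5 gives $\nu_s(G)\le5\delta n$ a.a.s., and we rescale $\delta$. For $d\le d_0$, a large $C$ makes $S_d(1/C)<1$ by (2), and there is nothing to prove. ∎

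### 3.3 Cutting the graph into pieces

*Proof of Theorem 1(2).* The least number of deletions needed is $1$-Lipschitz. By Lemma 5, it suffices to show for fixed $K$ that $\Gamma_K$ can be cut into pieces of size $S=S_d(r)$ while losing an expected $O(K/\sqrt r)$ fraction of its edges.

Let $r$ be a large constant, and put $\sigma^2=\min\{rd/2,L^2\}$ and $k=\lceil2\sigma^2/r\rceil\le d$. For large $n$ we have $\sigma^2/r\ge1/2$, so $k\le4\sigma^2/r$. Put $a=\sigma/e$, and let $g$ be the function of unit $L^2$-norm proportional to
$$\prod_{i\le k}\cos(\pi x_i/a)\,\mathbf 1[|x_i|\le a/2].$$
Either $k=d$ or $\sigma=L$. In both cases the support of $g$ has volume $\sigma^de^{-k}\le e^{-1/2}S$.

We use consistent sampling (Holenstein, 2009). Draw independent uniform pairs $(y_j,t_j)$ from $\mathbb T\times[0,\max g^2]$. Assign each point $x$ to the first $j$ with $t_j<g^2(x-y_j)$. Each cell lies in a translate of the support of $g$. Two points differing by $z$ are separated with probability at most
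$$\|g^2-g^2(\cdot+z)\|_1\le2\|g-g(\cdot+z)\|_2\le2\|\langle z,\nabla g\rangle\|_2=\frac{2\pi}a\Big(\sum_{i\le k}z_i^2\Big)^{1/2}.$$
By Lemma 6(1), an edge of $\Gamma_K$ is cut with probability $O(K\sqrt k/\sigma)=O(K/\sqrt r)$.

Also delete all edges in cells that contain more than $S$ vertices. By Chebyshev's inequality, this removes a given edge with probability $O(1/S)$. Taking $V=\sqrt r$ in the definition of $S$ shows that $S\ge\sqrt r/e$. ∎

## 4. Estimating the dimensionality after corruption

### 4.1 Below the threshold

**Lemma 9.** *Let $C\ge2$ and $\Lambda=\min\{d,n^{2/d}\}\ge C^{16}$, and put $\eta=4\log C/\log\Lambda$. If $S_d(1/C)\le s\le S_d(C)$, then $|\dim(s)-d|\le2\eta d+1$.*

*Proof.* Note that $\eta\le1/4$. Let $k\ge(1+2\eta)d$, and let $V$ attain $S_d(C)$. Then $V^{2/d}\ge\Lambda$ and $1-d/k\ge\eta$, so
$$V^{2/k}\le\Lambda^{-\eta}V^{2/d}\le V^{2/d}/C.$$
Hence $S_k(1)\ge S_d(C)\ge s$.

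Next let $k=\lfloor(1-\eta)d\rfloor\ge d/2$, and let $V$ attain $S_k(1)$. Then $V^{2/k}\ge\Lambda/4\ge\sqrt\Lambda$, so
$$V^{2/d}\le\Lambda^{-\eta/2}V^{2/k}<V^{2/k}/C.$$
Hence $S_k(1)<S_d(1/C)\le s$. Monotonicity in $k$ finishes the proof. ∎

*Proof of Theorem 2(1).* Apply Theorem 1 with $\delta/3$. Suppose that $\tilde G$ arises by $m_-$ deletions and $m_+$ insertions, and let $G'=G\cap\tilde G$. Put
$$x=\nu(G')\ge\nu(G)-m_-,\qquad y=\nu(\tilde G)-\nu(G')\le m_+.$$
Then $\nu(\tilde G)=x+y$, and the bound on the number of edits gives $x\ge y+\delta n$.

Cutting $G'$ as in Theorem 1(2) shows that, for $s=S_d(C)$,
$$\nu_s(\tilde G)\ge x-\delta n/3>(x+y)/2.$$
Now let $H\subseteq\tilde G$ have components of size at most $S_d(1/C)$. The cycle space of $G'$ has codimension $y$ in that of $\tilde G$. Its intersection with the cycle space of $H$ is the cycle space of $H\cap G'$. By Theorem 1(1),
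$$\nu(H)\le\nu(H\cap G')+y\le\delta n/3+y<(x+y)/2.$$

Thus $S_d(1/C)\le\hat s\le S_d(C)$. If $\Lambda\ge C^{16}$, Lemma 9 gives the claim. Otherwise $d$ is bounded, hence so are $\hat s$ and $\hat d$, and we enlarge the constant. ∎

### 4.2 Above the threshold

We build an almost spanning forest with bounded components by a local rule. Local statistics determine such a forest up to few edges, as in the theory of hyperfinite graphs (Newman and Sohler, 2013).

*Proof of Theorem 2(2).* Fix $K$. We first show that the local statistics of $G_K$ have limits that do not depend on $d$ or $p$.

Explore $\Gamma_K$ from vertices $1$ and $2$ to a fixed depth, inspecting one ball $x_u+B(K)$ at a time. Given the past, the undiscovered vertices are independent and uniform outside the inspected balls. As long as no two discovered positions differ by an element of $B'$, the new ball overlaps each earlier one in volume at most $\tau=o(1)$. The children of $u$ then form, up to total variation $o(1)$, a Poisson process of intensity $1$ on that ball. Since $\operatorname{vol}(B')\le\tau$, each of any bounded number of steps creates a difference in $B'$ with probability $o(1)$.

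The two neighbourhoods therefore converge to independent Poisson($K$) branching processes. Mark each edge $uv$ with the volume of the smallest ball $B(\kappa)$ containing $x_u-x_v$. These marks converge, in total variation, to independent uniform variables on $[0,K]$. Together with the weights and the $\zeta_{uv}$, they determine $G_K$. By Chebyshev's inequality, the frequency of each neighbourhood type in $G_K$ converges in probability to a constant independent of $d$ and $p$. This remains true if the edges receive independent random colours.

Now fix large integers $\Delta$, $j$ and $J$, in this order.

1. Discard the edges of $G_K$ at vertices of degree above $\Delta$.
2. Colour the other edges uniformly with $J$ colours. Discard every edge that shares its colour with another edge within distance $j$.
3. Start from isolated vertices and process the colours in turn. For each colour, add all surviving edges of that colour that join two different trees, at least one of which has fewer than $j$ vertices.

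For suitable $K,\Delta,j,J$, a.a.s. all but $\delta n/3$ edges of $G$ survive the first two steps, and $1/j\le\delta/3$.

A tree with fewer than $j$ vertices meets at most one surviving edge of each colour. So no cycle is created, and in each round the largest tree grows by a factor of at most $1+\Delta j$. The result is a forest $F$ with bounded components, each determined by a bounded neighbourhood.

A tree of $F$ with fewer than $j$ vertices has no surviving edge leaving it. The number of trees thus exceeds the number of components of $G$ by at most $\delta n/3+n/j$. It follows that
$$m-|E(F)|\le\nu(G)+2\delta n/3.$$

For each of the finitely many possible trees $T$, the forest $F$ has $(q_T+o(1))n$ components isomorphic to $T$, where $q_T$ does not depend on $d$ or $p$. Let $F_n$ consist of $\lfloor(q_T-\eta)_+n\rfloor$ copies of each $T$, padded with isolated vertices. For small $\eta>0$, it is a.a.s. obtained from $F$ by at most $\delta n/3$ further deletions.

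Finally, let the adversary output a uniformly random copy of $F_n$ in $G$ whenever one exists within the budget. By exchangeability, this output is a uniformly random labelling of $F_n$, whatever the dimension. ∎

## 5. Efficient algorithms

The programs $\Psi_s$ and $\Psi_s^+$ can be solved to additive error $1$ in polynomial time. This suffices, because all margins below are linear in $n$. Both values are $1$-Lipschitz in the edge weights.

### 5.1 Bounding the semidefinite program

The next lemma is a variant of the subsampling theorems of Barak, Hardt, Holenstein and Steurer (2011). Its proof combines symmetrisation, as in Rudelson and Vershynin (2007), with Gaussian truncation, as in Charikar and Wirth (2004).

**Lemma 10.** *Let $y,y',y_1,\dots,y_n$ be independent and identically distributed, and let $2\le D\le n$. Let $W$ be a bounded symmetric kernel and $\pi\ge0$ a bounded function, with $\mathbb EW(y,y')^2\le D/n$ and $\mathbb E\pi\le D$. Suppose that, for all bounded $f,f'$,*
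$$n\,\big|\mathbb E[W(y,y')f(y)f'(y')]\big|\le\tfrac12\mathbb E[\pi f^2+\pi f'^2].$$
*Then, with an absolute implied constant,*
$$\mathbb E\max_{X\succeq0,\ X_{vv}=1}\sum_{u\ne v}W(y_u,y_v)X_{uv}\le n\,\mathbb E\pi+O(n\sqrt D\log D).$$

*Proof.* Let $M_{uv}=W(y_u,y_v)$ for $u\ne v$, let $M_{vv}=0$, and write $\pi_v=\pi(y_v)$. Define
$$Z=\max_{f,f'\in[-1,1]^n}\Big(f^\top Mf'-\tfrac12\sum_v\pi_v(f_v^2+f_v'^2)\Big).$$
Split the indices into $I_1$ and $I_2$ by fair coins, and let $n_1,n_2$ be their sizes. By Jensen's inequality,
$$\mathbb EZ\le\mathbb E\max_{f,f'}\Big(4\sum_{u\in I_1,\,v\in I_2}M_{uv}f_uf'_v-\sum_{I_1}\pi_uf_u^2-\sum_{I_2}\pi_vf_v'^2\Big).$$

Maximising over $f'_v$ produces $h_{y_v}(4\sum_uM_{uv}f_u)$, where $h_y(a)=\max_{|z|\le1}(az-\pi(y)z^2)$ is $1$-Lipschitz. By (T4), replacing the sum over $I_2$ by its conditional expectation costs at most
$$8\,\mathbb E\sum_{u\in I_1}\Big|\sum_{v\in I_2}\epsilon_vM_{uv}\Big|\le8n\sqrt D.$$
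After this replacement, $f'$ ranges over functions of $y'$ with values in $[-1,1]$. Maximise over each $f_u$ and apply (T4) to the sum over $I_1$. This costs at most $8n\,\mathbb E|\sum_{I_1}\epsilon_uW(y_u,y')|\le8n\sqrt D$.

What remains is the supremum, over such functions $f$ and $f'$, of
$$4n_1n_2\,\mathbb E[Wff']-n_1\mathbb E[\pi f^2]-n_2\mathbb E[\pi f'^2].$$
By the hypothesis and $4n_1n_2\le n^2$, this is at most $|n_1-n_2|D$, whose mean is at most $D\sqrt n$. Thus $\mathbb EZ\le17n\sqrt D$. Since $\|M\|_{\infty\to1}\le Z+\sum\pi_v$, we also have $\mathbb E\|M\|_{\infty\to1}=O(nD)$.

Given $X$, let $g\sim\mathcal N(0,X)$. Obtain $\bar g$ by clipping each coordinate to $[-T,T]$, where $T^2=2\log D$. Then $\mathbb E(g_v-\bar g_v)^2\le1/D$. By the definition of $Z$ and (T5),
$$\langle M,X\rangle=\mathbb E_g\big[\bar g^\top M\bar g+(g-\bar g)^\top M(g+\bar g)\big]\le\sum_v\pi_v+T^2Z+\frac4{\sqrt D}\|M\|_{\infty\to1}.$$
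Taking expectations proves the lemma. ∎

Write $\bar\phi(\xi)=\sup_{\kappa_0\le\kappa\le K}|\phi_\kappa(\xi)|$.

**Lemma 11.** *Let $D\ge2$, and let $A$ be a weighted truncation of expected total weight $m_A$. For $0<t\le1$,*
$$\mathbb E\Psi_s(A)\le t\,m_A+\frac K2\Big(sn\sum_\xi(\bar\phi(\xi)-t)_+^2\Big)^{1/2}+O(n\sqrt D\log D),$$
*with an absolute implied constant.*

*Proof.* Let $y_v=(x_v,w_v)$ and $W(y_u,y_v)=\mathbb E[A_{uv}\mid y_u,y_v]$. Given all the $y_v$, the entries $A_{uv}$ with $u<v$ are independent. Bernstein's inequality and a union bound over sign vectors show that $A_{uv}-W(y_u,y_v)$, with zero diagonal, has expected $\infty\to1$ norm $O(n\sqrt D)$. By (T5) we may replace $A$ by $W$, as in Guédon and Vershynin (2016).

For fixed weights $w,w'$, expand
$$W=\frac1n\sum_\xi c_\xi(w,w')e^{i\langle\xi,x-x'\rangle}.$$
The coefficient $c_\xi$ is the mean over $\zeta$ of $a(w,w')\mathbf 1[\kappa\le K]\,\kappa\,\phi_\kappa(\xi)$. So it is real, $|c_\xi|\le c_0\bar\phi(\xi)$, and $c_0\le K$. Let $W_1$ be obtained by clipping every coefficient to $[-tc_0,tc_0]$. Then $W_2=W-W_1$ is a trigonometric polynomial, by Lemma 6.

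By Parseval's identity, $\mathbb EW_1^2\le\mathbb EW^2\le D/n$, and $W_1$ satisfies the hypothesis of Lemma 10 with $\pi(w)=t\,\mathbb E_{w'}c_0(w,w')$. As $\Psi_s$ counts each pair once, $W_1$ contributes at most $t\,m_A+O(n\sqrt D\log D)$.

Parseval's identity also gives
$$\mathbb E\sum_{u\ne v}W_2(y_u,y_v)^2\le K^2\sum_\xi(\bar\phi(\xi)-t)_+^2.$$
Cauchy–Schwarz and the constraint $\sum X_{uv}^2\le sn$ now bound the contribution of $W_2$. ∎

### 5.2 Growing dimension

*Proof of Theorem 3.* Choose $K$ with $\varepsilon_K\le1$, and let $t=D^{-1/2}$. By Lemma 6 there is a constant $\rho\ge1$ such that $\bar\phi\le t$ outside $\Xi=\{\xi:|\xi|\le\rho\}$.

We bound $|\Xi|$. For $1\le\sigma\le L$, put $z=40\sigma^2\log d/L^2$ and $\vartheta=\sum_{j\in\mathbb Z}e^{-zj^2}$. Then $|\Xi|\le e^{z\rho^2L^2}\vartheta^d$.

- If $\sigma\ge L/2$, then $z\ge10\log d$, so $\vartheta\le1+1/d$.
- If $\sigma<L/2$, then $\vartheta\le1+\sqrt{\pi/z}\le L/\sigma$.

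In both cases $\vartheta^d\le en/\sigma^d$. Optimising over $\sigma$ gives
$$|\Xi|\le en/S_d(r),\qquad r=1/(40\rho^2\log d).$$
For $s\le S_d(r/2)$, (2) yields $s|\Xi|=o(n)$. By Lemmas 11 and 5, a.a.s. $\Psi_s(G)=O(n\sqrt D\log D)$ for all these $s$, with an absolute constant.

Suppose that there are $m_-$ deletions and $m_+$ insertions, and let $g=m-m_--m_+$. Then $g\ge C_0m\log D/\sqrt D$, and
$$|E(\tilde G)|/2=m_++g/2=m-m_--g/2.$$
Feasible matrices for $\Psi_s^+$ have entries in $[0,1]$. Hence, for $s\le S_d(r/2)$ and large $C_0$,
$$\Psi_s^+(\tilde G)\le m_++\Psi_s(G)\le m_++g/4.$$
On the other hand, apply Theorem 1(2) with $\delta=1$. The matrix indicating membership in a common piece is feasible for $s=\lfloor S_d(C)\rfloor$, and it gives
$$\Psi_s^+(\tilde G)\ge m-m_--n\ge m-m_--g/4.$$

Thus $S_d(1/C')\le\hat s^+\le S_d(C')$ with $C'=O(\log d)$. By Lemma 9 the relative error is
$$O\left(\frac{\log\log d}{\log d}+\frac{d\log\log d}{\log n}\right)=o(1).\qquad∎$$

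### 5.3 Exact recovery in bounded dimension

*Proof of Theorem 4.* Implied constants in this proof depend only on $\beta_0$. Put $\bar w=\mathbb Ew$ and $K=4D$. The ratio $Q=K/\kappa_0=4(\bar w/w_0)^2$ is $O(1)$.

*Step 1: removing the hubs.* Let $\omega(x)=(1-x/2)_+$. The algorithm gives each edge $uv$ of $\tilde G$ the weight $\omega(\deg u/\tilde D)\,\omega(\deg v/\tilde D)$, where the degrees and the average degree $\tilde D$ are those of $\tilde G$. Call the result $\tilde A$, and define
$$\operatorname{loss}(s)=1-\Psi_s(\tilde A)/\Psi_n(\tilde A).$$
Here $\Psi_n$ equals the total weight.

We compare $\tilde A$ with the weighted truncation $A$ given by $a(w,w')=\omega(w/\bar w)\,\omega(w'/\bar w)$. This function vanishes whenever $\lambda ww'>K$. By Jensen's inequality, $m_A\ge(1-o(1))nD/(2Q)$.

Replacing $\tilde D$ by $D$ changes $\tilde A$ by $O(\varepsilon nD)+o(n)$ in $\ell_1$. After that, each edit changes the weighted graph by at most $3$, so we can pass from $\tilde G$ to $G$ at cost $3\varepsilon m$.

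Let $\mu_v=Dw_v/\bar w$. Treating the cases $\deg v\le4D$ and $\deg v>4D$ separately gives, in $G$,
$$\deg v\cdot|\omega(\deg v/D)-\omega(\mu_v/D)|\le2|\deg v-\mu_v|.$$
Given $w_v$ the degree is binomial, so the right side has mean at most $2\sqrt D+o(1)$. By Lemma 5, for each given $s$, a.a.s. every admissible $\tilde G$ satisfies
$$\Psi_s(\tilde A)=\mathbb E\Psi_s(A)+O(\varepsilon nD+n\sqrt D).\tag{4}$$

*Step 2: a robust Weyl law.* Let $u(\xi)=\sigma_{\kappa_0}^2|\xi|^2/2$. For a constant $0<\theta\le0.005$, let $N(\theta)$ count the frequencies with $u(\xi)\le\theta$. Since $d$ is bounded, Riemann sums give a number $s_0$, independent of $\theta$, with
$$N(\theta)\sim\frac{n\theta^{d/2}}{s_0},\qquad\sum_\xi(\theta-u(\xi))_+^2\sim\frac{8\theta^2N(\theta)}{(d+2)(d+4)}.$$

Put $t=1-\theta+\theta^2$. Lemma 6(2) gives $\bar\phi\le t+(\theta-u)_+$. By Lemma 11 and (4), a.a.s.
$$\operatorname{loss}(s)\ge\theta\left(1-\theta-\frac{15Q}d\sqrt{sN(\theta)/n}\right)-\mathrm{err},\tag{5}$$
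where $\mathrm{err}=O(\varepsilon+\log D/\sqrt D)$.

For the reverse bound, take
$$X_{vv'}=\frac1{N(\theta)}\sum_{u(\xi)\le\theta}\cos\langle\xi,x_v-x_{v'}\rangle.$$
This matrix is positive semidefinite with unit diagonal. By Parseval's identity, $\sum_\xi\phi_{\kappa_0}(\xi)^2=n/\kappa_0$. Hence $N(\theta)\le4n/\kappa_0\le n$, because a small $c$ forces $D$ to be large. Therefore $\mathbb E\sum X_{vv'}^2\le2n^2/N(\theta)$, and $X$ is feasible for $s=4n/N(\theta)$ with probability at least $1/2$.

For large $n$, the balls $B(\kappa)$ with $\kappa\le K$ are dilates of one another, so $\sigma_\kappa^2\le Q^{2/d}\sigma_{\kappa_0}^2$. By Lemma 6(2), the objective value of $X$ on $A$ has mean at least $(1-Q^{2/d}\theta)m_A$. Both this value and $\Psi_s(A)$ have standard deviation $o(n)$, by the Efron–Stein argument of Lemma 5. Hence $\mathbb E\Psi_s(A)\ge(1-Q^{2/d}\theta)m_A-o(n)$. With (4), a.a.s.
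$$\operatorname{loss}\big(4n/N(\theta)\big)\le Q^{2/d}\theta+\mathrm{err}.\tag{6}$$

*Step 3: reading off the exponent.* Let $s(\theta)$ be the least positive integer $s$ with $\operatorname{loss}(s)\le\theta$. Suppose that $\theta\le1/(400d)$ and $\mathrm{err}\le\theta/(10d)$.

- Apply (5) with $\theta'=(1+1/d)\theta$. It shows that the loss exceeds $\theta$ for $s\le n/((150Q)^2N(\theta'))$.
- Apply (6) with $\theta''=Q^{-2/d}(1-1/(2d))\theta$. It shows that the loss is below $\theta$ for $s\ge4n/N(\theta'')$.

Both $N(\theta')$ and $N(\theta'')$ are within a factor $O(1)$ of $N(\theta)$. So there is $C_1\ge2$, depending only on $\beta_0$, such that
$$C_1^{-1}s_0\theta^{-d/2}\le s(\theta)\le C_1s_0\theta^{-d/2}.$$
Take $\theta_1=1/(400d_{\max})$ and $\theta_2=\theta_1/C_1^{10}$. If $c$ is small, both values satisfy our conditions. Then
$$\left|\frac{2\log\big(s(\theta_2)/s(\theta_1)\big)}{\log(\theta_1/\theta_2)}-d\right|\le\frac25.$$
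The algorithm rounds this quotient to the nearest integer, which is $d$. ∎

## References

- P. Almagro, M. Boguñá, M. Á. Serrano. Detecting the ultra low dimensionality of real networks. *Nature Communications* 13, 2022.
- N. Alon, B. Klartag. Economical toric spines via Cheeger's inequality. *J. Topol. Anal.* 1, 2009.
- C. Atamanchuk, L. Devroye, G. Lugosi. A note on estimating the dimension from a random geometric graph. arXiv:2311.13059, 2023.
- K. Bangachev, G. Bresler. Detection of $L_\infty$ geometry in random geometric graphs: suboptimality of triangles and cluster expansion. arXiv:2310.14501, 2023.
- K. Bangachev, G. Bresler. Sandwiching random geometric graphs and Erdős–Rényi with applications: sharp thresholds, robust testing, and enumeration. arXiv:2408.00995, 2024.
- B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
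- W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.
- K. Bringmann, R. Keusch, J. Lengler. Geometric inhomogeneous random graphs. *Theoret. Comput. Sci.* 760, 2019.
- S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.
- M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- T. Friedrich, A. Göbel, M. Katzmann, L. Schiller. Real-world networks are low-dimensional: theoretical and practical assessment. arXiv:2302.06357, 2023.
- O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.
- T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing* 5, 2009.
- S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.
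- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Leskovec, K. Lang, A. Dasgupta, M. Mahoney. Community structure in large networks. *Internet Math.* 6, 2009.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
- I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42, 2013.
- M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54, 2007.
- F. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37, 1980.
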